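\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\B{\mathbb{B}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cD{\mathcal{D}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cW{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Stable Recovery of Structured Signals From Low-Rank Corruption at the Degrees-of-Freedom Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

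\begin{abstract}
This paper considers the recovery of a structured signal from $m=pq$ random measurements which, arranged as a $p\times q$ matrix with $p\le q$, are corrupted by an unknown matrix of rank $r$. We give a polynomial-time procedure for which the corruption costs only its number of degrees of freedom. Under sub-Gaussian measurements, recovery is stable once $m\ge r(p+q-r)+C\omega^2$, up to an additive logarithmic term, where $\omega$ is the Gaussian width of the tangent cone of the signal. This holds for every rank and every convex signal structure, with no condition on the size, conditioning, or coherence of the corruption. Under Gaussian measurements, $C$ can be replaced by $1+\epsilon$ when $(q-r)/(p-r)$ is large. For unstructured signals, no decoder can improve this leading constant. In contrast, we prove that minimizing any norm of the corruption inflates the signal term by a factor of order at least $r/(p-r)$. The analysis rests on two uniform descent inequalities for non-convex functions of the singular values of the residual.
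\end{abstract}

\section{Introduction}
In corrupted sensing, a structured signal has to be separated from a structured disturbance of its measurements. We study the case of a low-rank disturbance,
\begin{equation}\label{model}
Y=\cA x^\star+V^\star+Z .
\end{equation}
Here $\cA:\R^n\to\R^{p\times q}$ takes $m=pq$ linear measurements, $p\le q$, the signal $x^\star$ lies in a known closed convex set $\cK$, the corruption $V^\star$ has rank at most $r<p$, and $Z$ is unstructured noise. For example, $p$ sensors may each record $q$ samples in the presence of $r$ interfering sources of arbitrary power. A typical constraint set is $\cK=\{x:f(x)\le f(x^\star)\}$, where the norm $f$ reflects the structure of the signal.

The established approach selects a second norm $g$, here usually the nuclear norm, and solves
\begin{equation}\label{convex}
\min_{x,V}\ g(V),\quad\text{s.t.}\quad x\in\cK,\quad \|Y-\cA x-V\|_F\le\delta,
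\end{equation}
or a penalized variant. Chen and Liu \cite{CL} proved that these procedures are stable under sub-Gaussian measurements when $m\ge CK^4(\omega^2+\omega_g^2)$. In this bound $K$ is the sub-Gaussian norm, and $\omega$ and $\omega_g$ are the Gaussian widths of the tangent cones at $x^\star$ and $V^\star$.

Is $\omega_g^2$ the true cost of the corruption for tractable recovery? Matrices of rank $r$ have $r(p+q-r)$ degrees of freedom. If the corruption lay in a \emph{known} subspace of that dimension, we could discard the subspace and keep
\begin{equation}\label{defN}
N:=m-r(p+q-r)=(p-r)(q-r)
\end{equation}
clean measurements. For Gaussian $\cA$, these determine $x^\star$ within $\cK$ when $N$ exceeds approximately $\omega^2$, and not before \cite{ALMT}. We show that an efficient procedure reaches this benchmark without knowing where the corruption lies: always up to a constant factor, and with the sharp constant when $q-r\gg p-r$.

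\subsection{Contribution}
We work under the following assumptions.
\begin{itemize}
\item Sub-Gaussian measurements: $(\cA x)_{ij}=\ip{\phi_{ij}}{x}$, where the $\phi_{ij}\in\R^n$ are independent, centered, and isotropic, with $\|\phi_{ij}\|_{\psi_2}\le K$. This is the model of \cite{CL}, multiplied by $\sqrt m$.
\item Fixed signal and corruption: $x^\star$, $\cK$, and $V^\star$ do not depend on $\cA$, and are otherwise arbitrary.
\item Bounded noise: $\|Z\|_F\le\delta$. The noise may depend on $\cA$.
\end{itemize}
Omitting an additive logarithmic term, our results are as follows.
\begin{itemize}
\item First, an iterative procedure attains the error $C\delta/\sqrt N$ in polynomial time whenever
\[
m\ge r(p+q-r)+C\omega^2
\]
(Theorem \ref{thm:main}). The coefficient of the corruption term is one for every sub-Gaussian distribution.
\item Second, for Gaussian measurements with $q-r\ge C_\epsilon(p-r)$, it suffices that
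\[
m\ge r(p+q-r)+(1+\epsilon)\omega^2
\]
(Theorem \ref{thm:sharp}). This covers all ranks when $q/p\to\infty$, and all ranks $r=(1-o(1))p$ at any fixed aspect ratio $q/p>1$. For $\cK=\R^n$ it matches the information-theoretic limit (Proposition \ref{prop:dim}).
\item Third, for every norm $g$ there is a corruption of rank $r$ on which \eqref{convex} needs $N\ge\frac{r}{256(p-r)}(\omega-3)_+^2$ (Theorem \ref{thm:convex}). Norm minimization therefore loses an unbounded factor as $r/p\to1$.
\end{itemize}

\subsection{Related Work}
The relevant literature falls into three groups.

\subsubsection{Structured Signal Recovery from Structured Corruption}
Convex separation under random rotations is analyzed in \cite{MT,ALMT}. For Gaussian measurements, Foygel and Mackey \cite{FM} prove that \eqref{convex} succeeds above $m\approx\omega^2+\omega_g^2$. Zhang \textit{et al.} \cite{ZLL} prove that it fails below this value, and Sun \textit{et al.} \cite{SCL} locate the transition of the penalized procedure. Together with the sub-Gaussian theory of \cite{CL}, these are the closest results to ours. They all concern convex programs, and Theorem \ref{thm:convex} shows that no choice of norm in these programs attains our bounds.

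\subsubsection{Dense Error Correction}
Wright and Ma \cite{WM} show that $\ell_1$ minimization can tolerate errors in almost all entries. If a fraction $\alpha$ of the Gaussian measurements is clean, exhaustive search needs about $n/\alpha$ measurements, whereas $\ell_1$ minimization needs about $n/\alpha^2$. Diakonikolas \textit{et al.} \cite{DGKLP} give statistical query evidence that the quadratic dependence is inherent to efficient algorithms, up to logarithms. With $\alpha=1-r/p$, norm minimization loses the same factor $1/\alpha$ under low-rank corruption. Our results show that here the loss can be removed.

\subsubsection{Low-rank Recovery Beyond the Nuclear Norm}
Rank minimization identifies a fixed low-rank matrix at the degrees-of-freedom count \cite{ENP}, but this does not provide an efficient algorithm. The log-determinant surrogate is due to Fazel \textit{et al.} \cite{FHB}. The associated reweighted methods have been analyzed under null space conditions or locally \cite{FRW,KS}. Donoho \textit{et al.} \cite{DJM} find that message passing with James--Stein shrinkage approaches the dimension count for block-sparse vectors with long blocks. Romanov and Gavish \cite{RG} report transitions close to the dimension count for message passing with singular value shrinkage.

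We borrow three ideas: the log-determinant gradient, the matrix shrinkage rule of Efron and Morris \cite{EM}, and the geometrically decreasing steps of Goffin \cite{Gof}. To our knowledge, the rule for choosing the smoothing parameter, the two descent inequalities, and the resulting global guarantees are new.

\subsection{Organization}
Section \ref{sec:pre} collects background material. Section \ref{sec:tool} states the two descent inequalities. Section \ref{sec:rec} derives the recovery guarantees and the lower bounds, and Section \ref{sec:con} concludes. The descent inequalities are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
We write
\[
k=p-r,\qquad \ell=q-r,\qquad d=q-p,
\]
so that $N=k\ell=k(k+d)$. For matrices and linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The singular values of $M\in\R^{p\times q}$ are $s_1(M)\ge\dots\ge s_p(M)$. The positive constants $C,c$, and those implicit in $O(\cdot)$, depend only on $K$ and may vary between lines. A subscript $\epsilon$ indicates dependence on $\epsilon$.

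\subsection{Convex Geometry}
The Gaussian width of a bounded set $\cU$ is $\omega(\cU)=\E\sup_{u\in\cU}\ip{h}{u}$, where $h$ is standard Gaussian. We assume $\cK\ne\{x^\star\}$. The tangent cone $\cT$ is the closure of the cone generated by $\cK-x^\star$, and
\[
\omega:=\omega(\cT\cap\S^{n-1}).
\]
For $\cK=\R^n$ we have $n-1\le\omega^2\le n$. The Euclidean projection onto $\cK$ is denoted by $P_\cK$.

\subsection{High-Dimensional Probability}
\begin{fact}[Chevet-type Inequality]\label{f:chevet}
Let $\cU\subset\B_2^n$, and let $\cW$ be a subset of the Frobenius unit ball containing $0$. For $t\ge1$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{u\in\cU,\,W\in\cW}|\ip{\cA u}{W}|\le C[\omega(\cU)+\omega(\cW)+t].
\]
\end{fact}
This is Talagrand's majorizing measure theorem \cite[Fact 1]{CL} applied to $\ip{\cA u}{W}$. The process vanishes at $W=0$, and its increments have $\psi_2$-norm at most $C(\|u-u'\|_2+\|W-W'\|_F)$.

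\begin{fact}[Weighted Matrix Deviation {\cite[Theorem 1.1]{JLPY}}]\label{f:dev}
Let $A$ have independent, centered, isotropic rows with $\psi_2$-norm at most $K$. Let $F$ be a fixed matrix and $\cU$ a subset of the unit ball. For $t\ge1$, with probability at least $1-3e^{-t^2}$,
\[
\sup_{u\in\cU}\big|\|FAu\|_2-\|F\|_F\|u\|_2\big|\le C\|F\|\,[\omega(\cU)+t].
\]
\end{fact}

\begin{fact}[Gaussian Comparison \cite{Gor}]\label{f:gor}
(i) For a standard Gaussian matrix $G$ and fixed $D_1,D_2$,
\[
\E\|D_1GD_2\|\le\|D_1\|\|D_2\|_F+\|D_1\|_F\|D_2\|.
\]
(ii) Let $X,X'$ be centered Gaussian arrays with $\E X_{ij}X_{i'j'}\ge\E X'_{ij}X'_{i'j'}$, with equality when $i=i'$. For any numbers $c_{ij}$, the variable $\min_i\max_j(X_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(X'_{ij}-c_{ij})$. By approximation, the same holds for continuous families on compact index sets.
\end{fact}

We use part (ii) in the following form. The set $\cB$ need not be convex.

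\begin{lemma}\label{lem:escape}
Let $\cA$ and $G\in\R^{p\times q}$ be standard Gaussian, and let $\cB\subset\R^{p\times q}$ be fixed. Suppose that $\dist(G,\cB)\ge\omega+2t$ with probability at least $1/2$, where $t>0$. Then, with probability at least $1-4e^{-t^2/2}$, no unit vector $u\in\cT$ has $\cA u\in\cB$.
\end{lemma}
\begin{proof}
Taking the closure and intersecting with growing balls, we may assume that $\cB$ is compact. Let $\gamma\in\R$ and $h\in\R^n$ be further independent standard Gaussians. Compare
\[
\ip{\cA u}{W}+\gamma-\ip{S}{W}\quad\text{with}\quad\ip{G}{W}+\ip{h}{u}-\ip{S}{W},
\]
minimizing over $(u,S)\in(\cT\cap\S^{n-1})\times\cB$ and maximizing over $\|W\|_F=1$. The covariances differ by $(1-\ip{u}{u'})(1-\ip{W}{W'})\ge0$, so Fact \ref{f:gor} applies. If some $\cA u$ lies in $\cB$ and $\gamma\le0$, the first min-max is nonpositive. Hence the probability of meeting $\cB$ is at most
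\[
2\,\mathbb P\big\{\dist(G,\cB)\le\max_u\ip{-h}{u}\big\}.
\]
Both sides of the inner inequality are $1$-Lipschitz. Gaussian concentration, about the median on the left and the mean on the right, finishes the proof.
\end{proof}

\section{Uniform Descent Inequalities}\label{sec:tool}
Suppose that $x\in\cK$ is within distance $\sigma$ of $x^\star$. The scaled residual is
\begin{equation}\label{resid}
\frac{\cA x-Y}{\sigma}=B+\cA u+E,\qquad B=-\frac{V^\star}{\sigma},\quad u=\frac{x-x^\star}{\sigma},\quad E=-\frac Z\sigma .
\end{equation}
From this matrix we want to compute a direction that correlates with $\cA u$. The correlation has to hold for all $u$ simultaneously, since the iterates depend on $\cA$.

\begin{definition}
A map $\Theta:\R^{p\times q}\to\R^{p\times q}$ is a \emph{$(\kappa,\eta)$-descent map at $B$} if $M=B+\cA u+E$ satisfies
\[
\ip{\Theta(M)}{\cA u}\ge\|\Theta(M)\|_F>0
\]
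for all $u\in\cT$ with $1-2\kappa\le\|u\|_2\le1$ and all $E$ with $\|E\|_F\le\eta\sqrt N$.
\end{definition}

For $\lambda>0$, define
\begin{equation}\label{defs}
\Psi_\lambda(M)=(MM^T+\lambda^2I)^{-1}M,\quad
k_M(\lambda)=\sum_{i=1}^p\frac{\lambda^2}{s_i(M)^2+\lambda^2},\quad
J_M(\lambda)=\frac{k_M(\lambda)\,(k_M(\lambda)+d)^2}{\lambda^2}.
\end{equation}
Thus $\Psi_\lambda$ is the gradient of $\frac12\log\det(MM^T+\lambda^2I)$, and $k_M(\lambda)$ is a smoothed corank. Fix a small constant $\xi$, and let $\cL$ consist of the powers of two in $[1,4q^{3/2}/\xi]$. Our first map is
\begin{equation}\label{select}
\Theta_1(M)=\Psi_{\hat\lambda}(M),\qquad
\hat\lambda\in\arg\max\{J_M(\lambda):\ \lambda\in\cL,\ k_M(\lambda)+d\le\xi^2\lambda^2\}.
\end{equation}
The largest element of $\cL$ is always feasible, because $k_M+d\le q$.

\begin{theorem}[Log-Determinant Descent Inequality]\label{thm:d1}
There are $\xi,C,c>0$, depending only on $K$, such that the following holds. If $N\ge C(\omega^2+1)$ and $B$ is a fixed matrix of rank at most $r$, then $\Theta_1$ is a $(1/4,\xi^2/2)$-descent map at $B$ with probability at least $1-C\log(2q)e^{-cN}$.
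\end{theorem}
\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\begin{remark}
The motivation for \eqref{select} is Gaussian integration by parts. The correlation of $\Psi_\lambda$ with a Gaussian perturbation is governed by its divergence, which is about $k_M(k_M+d)/\lambda^2$. Its norm is at most $\sqrt{k_M}/\lambda$. The criterion $J_M$ is the squared ratio of these two quantities.
\end{remark}

The sharp constant requires a second direction when $J_M(\hat\lambda)$ is small. Take any singular value decomposition $M=\sqrt\ell\sum_{i=1}^py_ia_ib_i^T$, and let $t_i\ge1$ solve $t_i-1/t_i=y_i$. This inverts the Efron--Morris shrinkage rule. For $\theta\in(0,1/2)$ and a constant $C_2$, set
\begin{equation}\label{shrink}
\Theta_0(M)=\sum_{i:\,y_i\le1/\theta}\frac{a_ib_i^T}{t_i},\qquad
\Theta_2(M)=\begin{cases}\Theta_1(M)&\text{if }J_M(\hat\lambda)\ge C_2N/128,\\ \Theta_0(M)&\text{otherwise.}\end{cases}
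\end{equation}

\begin{theorem}[Sharp Descent Inequality]\label{thm:d2}
Let $\cA$ be standard Gaussian. There is an absolute constant $C_2$ such that, for each $\epsilon\in(0,1)$, there are $\theta,C_\epsilon,c_\epsilon>0$ with the following property. If $\ell\ge C_\epsilon k$, $N\ge(1+\epsilon)\omega^2$, and $B$ is a fixed matrix of rank at most $r$, then $\Theta_2$ is a $(\theta^6/8,\theta^2)$-descent map at $B$ with probability at least $1-C\log(2q)e^{-c_\epsilon N}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\section{Recovery From Measurements With Low-Rank Corruption}\label{sec:rec}
The procedure receives a noise bound $\delta>0$, a point $x_0\in\cK$, and a deterministic bound $\sigma_0\ge\|x_0-x^\star\|_2$. Let $L=m+n$. Given a map $\Theta$ and parameters $(\kappa,\eta)$, it iterates
\begin{equation}\label{alg}
M_j=\frac{\cA x_j-Y}{\sigma_j},\quad
x_{j+1}=P_\cK\Big(x_j-\frac{\kappa\sigma_j}{L^2}\,\frac{\cA^*\Theta(M_j)}{\|\Theta(M_j)\|_F}\Big),\quad
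\sigma_{j+1}=\Big(1-\frac{\kappa}{2L^2}\Big)\sigma_j,
\end{equation}
with the convention $0/0=0$. It returns $\hat x=x_j$ at the first $j$ with $\sigma_j\le\delta/(\eta\sqrt N)$.

Each iteration applies $\cA$ and $\cA^*$, computes one singular value decomposition, and projects onto $\cK$. There are $O(\kappa^{-1}L^2\log(3+m\sigma_0/\delta))$ iterations. In real arithmetic, and given the projection onto $\cK$, the running time is therefore polynomial in the dimensions and the number of digits of accuracy. The logarithmic term in our bounds is
\[
\chi:=\log(m+n)+\log\log(3+m\sigma_0/\delta).
\]

\subsection{Recovery From Sub-Gaussian Measurements}
Our first guarantee shows that approximately $r(p+q-r)+C\omega^2$ measurements suffice for all shapes and all ranks.

\begin{theorem}[Sub-Gaussian Recovery]\label{thm:main}
Run \eqref{alg} with the map and parameters of Theorem \ref{thm:d1}. If
\begin{equation}\label{cond1}
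m\ge r(p+q-r)+C(\omega^2+\chi),
\end{equation}
then with probability at least $1-e^{-cN}$, for every $Z$ with $\|Z\|_F\le\delta$,
\[
\|\hat x-x^\star\|_2\le\frac{C\delta}{\sqrt{(p-r)(q-r)}}.
\]
\end{theorem}
\begin{proof}
By Fact \ref{f:chevet}, $\|\cA\|\le C(\sqrt m+\sqrt n)\le L$ with probability at least $1-2e^{-m}$. The second inequality holds because \eqref{cond1} forces $m$ to be large. The numbers $\sigma_j$ are deterministic, so Theorem \ref{thm:d1} applies to each matrix $-V^\star/\sigma_j$. The number of iterations times $\log(2q)$ is at most $Ce^{3\chi}$. If the constant in \eqref{cond1} is large enough, all these events hold together with probability at least $1-e^{-cN}$.

On this event we prove $\|x_j-x^\star\|_2\le\sigma_j$ by induction. Put $u=(x_j-x^\star)/\sigma_j$ and $u^+=(x_{j+1}-x^\star)/\sigma_j$. Before the procedure stops, the noise in \eqref{resid} satisfies $\|E\|_F\le\eta\sqrt N$. The scaled step has length at most $\kappa/L$, and $P_\cK$ does not increase the distance to $x^\star$.

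If $\|u\|_2<1-2\kappa$, then $\|u^+\|_2\le1-\kappa$. Otherwise the descent property gives
\[
\|u^+\|_2^2\le1-\frac{2\kappa}{L^2}+\frac{\kappa^2}{L^2}\le1-\frac\kappa{L^2}.
\]
In both cases $\|u^+\|_2\le1-\kappa/(2L^2)$, which closes the induction. The stopping rule gives the error bound.
\end{proof}

\begin{remark}
This version of the procedure does not use $r$. When $Z=0$, the input $\delta$ only sets the target accuracy, and it enters \eqref{cond1} through a double logarithm. The corruption is estimated by $Y-\cA\hat x$.
\end{remark}

\subsection{Sharp Recovery From Gaussian Measurements}
Our second guarantee removes the constant in front of $\omega^2$.

\begin{theorem}[Sharp Gaussian Recovery]\label{thm:sharp}
Let $\cA$ be standard Gaussian and $\epsilon\in(0,1)$. Run \eqref{alg} with the map and parameters of Theorem \ref{thm:d2}. If $q-r\ge C_\epsilon(p-r)$ and
\begin{equation}\label{cond2}
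m\ge r(p+q-r)+(1+\epsilon)\omega^2+C_\epsilon\chi,
\end{equation}
then with probability at least $1-e^{-c_\epsilon N}$, for every $Z$ with $\|Z\|_F\le\delta$,
\[
\|\hat x-x^\star\|_2\le\frac{C_\epsilon\delta}{\sqrt{(p-r)(q-r)}}.
\]
\end{theorem}
\begin{proof}
Repeat the proof of Theorem \ref{thm:main} with Theorem \ref{thm:d2} in place of Theorem \ref{thm:d1}. The term $C_\epsilon\chi$ pays for the union bound.
\end{proof}

For unstructured signals we have $\omega^2\approx n$, and the leading terms of \eqref{cond2} cannot be improved by any method.

\begin{proposition}\label{prop:dim}
Suppose that $m<r(p+q-r)+n$ and $Z=0$. For every $\cA$ and every Borel decoder, the pairs $(x,V)$ for which $x$ is recovered exactly form a null set in $\R^n\times\{V:\operatorname{rank}V=r\}$.
\end{proposition}
\begin{proof}
The map $(x,V)\mapsto\cA x+V$ is real analytic on a manifold of dimension greater than $m$. Its rank is locally constant on an open set of full measure. On this set it is, in local coordinates, a projection with fibers of positive dimension. The decoder is correct for at most one pair on each fiber. Fubini's theorem gives the claim.
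\end{proof}

\subsection{Comparison With Convex Procedures}
We now show that \eqref{cond1} is out of reach of \eqref{convex}, however $g$ is chosen.

\begin{theorem}[Barrier for All Norms]\label{thm:convex}
Let $\cA$ be standard Gaussian, $Z=0$, and $1\le r<p$. For every norm $g$ on $\R^{p\times q}$ there is a matrix $V^\star$ of rank $r$ with the following property. Whenever
\[
\omega\ge16\sqrt{kN/r}+3,
\]
with probability at least $1/3$ some $x\in\cK$ satisfies $g(Y-\cA x)<g(V^\star)$.
\end{theorem}
\begin{proof}
Let $(a_i)$ and $(b_i)$ be independent uniformly random orthonormal frames in $\R^p$ and $\R^q$. Let the $\mu_i$ be independent and uniform on $[0,1]$, and put $V_j=\sum_{i\le j}\mu_ia_ib_i^T$. Since
\[
rV_{r+1}=\sum_{i\le r+1}(V_{r+1}-\mu_ia_ib_i^T)
\]
and each summand has the law of $V_r$, we get $\E g(V_{r+1})\le(1+1/r)\E g(V_r)$. Write $g'$ for the directional derivative. Convexity gives $g(V_{r+1})\ge g(V_r)+\mu_{r+1}g'(V_r;a_{r+1}b_{r+1}^T)$. Therefore
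\[
\E g'(V_r;a_{r+1}b_{r+1}^T)\le2\E g(V_r)/r.
\]

The law of $V_r$ has a density on the manifold of rank-$r$ matrices. By Rademacher's theorem, we can thus fix a point $V^\star$ at which $g$ is differentiable along this manifold, with $\|V^\star\|_F\le\sqrt r$ and
\begin{equation}\label{avg}
\E_{a,b}\,g'(V^\star;ab^T)\le2g(V^\star)/r .
\end{equation}
Here $a$ and $b$ are independent uniform unit vectors orthogonal to the column and row spaces of $V^\star$.

Let the subscripts $\parallel$ and $\perp$ denote components in the tangent and normal spaces at $V^\star$. The normal space is a copy of $\R^{k\times\ell}$. Fix $\Gamma\in\partial g(V^\star)$ and put $\gamma=\|\Gamma_\parallel\|_F$. On the tangent space $g'(V^\star;\cdot)$ is linear, so it equals $\ip{\Gamma}{\cdot}$ there. In particular, $0<g(V^\star)=\ip{\Gamma_\parallel}{V^\star}\le\gamma\sqrt r$.

The function $h(S)=g'(V^\star;S)-\ip\Gamma S$ is nonnegative and sublinear. Let $G_\perp$ be standard Gaussian in the normal space. Its singular vectors are uniform and independent of its singular values, whose expected sum is at most $\sqrt{kN}$. Hence \eqref{avg} gives $\E h(G_\perp)\le2\gamma\sqrt{kN/r}$.

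Let $u$ maximize $\ip{\Gamma_\parallel}{\cA u}$ over $\cT\cap\S^{n-1}$, and put $S=-\cA u$. The vector $u$ is independent of the normal component of $\cA$, so $S_\perp$ is standard Gaussian. By sublinearity,
\[
g'(V^\star;S)\le-\ip{\Gamma_\parallel}{\cA u}+\ip{\Gamma}{S_\perp}+h(S_\perp).
\]
The first term is at most $-\gamma(\omega-3)$ with probability at least $1-e^{-9/2}$. The second is nonpositive with probability at least $1/2$. By Markov's inequality, the third is less than $16\gamma\sqrt{kN/r}$ with probability at least $7/8$. So $g'(V^\star;S)<0$ with probability at least $1/3$. By continuity, this persists for a nearby direction in the cone generated by $\cK-x^\star$. A short step in that direction gives the required $x$.
\end{proof}

\begin{remark}
Take $\cK=\{x:f(x)\le f(x^\star)\}$. The competitor in Theorem \ref{thm:convex} decreases $g$ without increasing $f$. It therefore also defeats the penalty $f(x)+\lambda g(V)$ for all $\lambda>0$ at once.
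\end{remark}

\begin{remark}
Two examples illustrate the gap, with $\chi$ treated as negligible. If $p=q$ and $1\ll\omega\ll p$, Theorem \ref{thm:main} corrects rank $p-C\omega$, while no norm can guarantee more than $p-c(p\omega^2)^{1/3}$. If $q=2p$, $\cK=\R^n$, and $n=(1-\epsilon)p$ with $p$ large, Theorem \ref{thm:sharp} corrects rank $p-1$, while no norm can guarantee more than $p-c\sqrt n$.
\end{remark}

\section{Conclusion}\label{sec:con}
We have shown that, for polynomial-time stable recovery of a structured signal, a low-rank corruption costs only its number of degrees of freedom. The larger cost in the convex theory comes from norm minimization and not from the problem itself. The constant in the signal term is sharp under Gaussian measurements with $q-r\gg p-r$. When $q-r$ and $p-r$ are comparable, we obtain the right order but not the constant one, and this remains open. We have not optimized the numerical constants or the iteration count.

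\appendices
\section{Proof of Theorem \ref{thm:d1}}\label{app:A}
We express all matrices in the singular bases of $B$. Thus $B=[\diag(s_1,\dots,s_p),\,0]$, with $s_i=0$ for $i>r$. Facts \ref{f:chevet} and \ref{f:dev} are unaffected by this fixed change of coordinates. In Steps 1--4 the constants do not depend on $\xi$, which is assumed to be small. It is fixed in Step 5.

\noindent\textbf{Step 1: An envelope for the spectrum of $B$.}
We have $k_B\ge k$, and $(k_B(\lambda)+d)/\lambda^2$ decreases continuously from $\infty$ to $0$. Let $\lambda_0$ be the point at which it equals $\xi^2$. Let $J_*$ be the maximum of $J_B$ on $[\lambda_0,\infty)$, attained at $\lambda_*$. Then
\begin{equation}\label{Jstar}
J_*\ge J_B(\lambda_0)=\xi^2k_B(\lambda_0)(k_B(\lambda_0)+d)\ge\xi^2N .
\end{equation}
Since $\lambda_0\ge1$ and $J_*\le q^3/\lambda_*^2$, it follows that $1\le\lambda_*\le q^{3/2}/\xi$.

Fix any $J\ge J_*$. Define $\alpha=\alpha(\lambda)>0$ and $\beta=\alpha+d$ by
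\[
\alpha\beta^2=J\lambda^2.
\]
The functions $\alpha$, $\beta$, and $\alpha/\beta$ are nondecreasing. Hence, for $z\ge1$,
\begin{equation}\label{growth}
\alpha(z\lambda)\le z^2\alpha(\lambda),\qquad\beta(z\lambda)\le z^{2/3}\beta(\lambda).
\end{equation}
Call $\lambda$ \emph{admissible} if $\beta\le128\xi^2\lambda^2$, or equivalently if $J\le128\xi^2\alpha\beta$. Any number larger than an admissible one is admissible. We claim that
\begin{equation}\label{env}
k_B(\lambda)\le128\,\alpha(\lambda)\quad\text{for every admissible }\lambda.
\end{equation}
For $\lambda\ge\lambda_0$, the inequality $J_B(\lambda)\le J$ gives $k_B\le\alpha$. For $\lambda<\lambda_0$, monotonicity of $k_B$ and \eqref{Jstar} give $\xi^2k_B(k_B+d)\le J\le128\xi^2\alpha(\alpha+d)$, which implies \eqref{env}.

\noindent\textbf{Step 2: Row and column weights.}
Fix an admissible $\lambda$. Put $\tau_i=(1+s_i^2/\lambda^2)^{1/2}$ and $v=\sqrt{\beta/\alpha}\ge1$. For $i\le p$ define
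\[
w_i'=\min\{1,v/\tau_i\},\qquad w_i=\frac1{\tau_i^2w_i'}=\max\Big\{\frac1{\tau_i^2},\frac1{v\tau_i}\Big\},
\]
and let $w_i'=1$ for $p<i\le q$. All the weights lie in $(0,1]$. We claim that
\begin{equation}\label{weights}
\sum_{i\le p}w_i\le C\alpha,\qquad\sum_{i\le q}w_i'\le C\beta .
\end{equation}
For $z\ge1$ we have $\alpha(zv\lambda)^3\le Jz^2v^2\lambda^2=z^2\beta^3$. By \eqref{env}, the number of $s_i\le zv\lambda$ is at most $2k_B(zv\lambda)\le256z^{2/3}\beta$. Therefore
\[
\sum_{i\le p}w_i'\le\sum_{i\le p}\min\Big\{1,\frac{v\lambda}{s_i}\Big\}=\int_1^\infty\#\{i:s_i\le zv\lambda\}\,\frac{dz}{z^2}\le768\beta .
\]
This proves the second bound, since $d\le\beta$. The first follows from $w_i\le\tau_i^{-2}+w_i'/v^2$ and \eqref{env}.

Let $D_1=\diag(\sqrt{w_i})$, $D_2=\diag(\sqrt{w_i'})$, and $D=\diag(D_1,D_2)$. Introduce the symmetric dilation and its resolvent,
\[
H(M)=\frac1\lambda\begin{bmatrix}0&M\\M^T&0\end{bmatrix},\qquad R(M)=(H(M)-\mathrm iI)^{-1}.
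\]
We always have $\|R(M)\|\le1$. Let $\Pi$ project onto the first $p$ coordinates. The formula $R=(H+\mathrm iI)(H^2+I)^{-1}$ yields
\begin{equation}\label{traces}
k_M(\lambda)=\operatorname{Im}\tr[\Pi R(M)],\qquad2\ip{\Psi_\lambda(M)}{S}=\tr[R(M)H(S)].
\end{equation}
Write $R(B)=DUD$. The matrix $U$ is a direct sum of $d$ scalars $\mathrm i$ and the blocks
\[
\begin{bmatrix}\mathrm iw_i'&s_i/(\lambda\tau_i)\\s_i/(\lambda\tau_i)&\mathrm iw_i\end{bmatrix},\qquad i\le p.
\]
Hence $\|U\|\le2$.

Let $Q(S)$ be the derivative of $z\mapsto\ip{\Psi_\lambda(B+zS)}{S}$ at zero. This is a real quadratic form, and \eqref{traces} shows that
\begin{equation}\label{Qbound}
Q(S)=-\tfrac12\tr[(UDH(S)D)^2],\qquad|Q(S)|\le4\|D_1SD_2\|_F^2/\lambda^2 .
\end{equation}
The derivative of $\Psi_\lambda$ at $B$ in the direction $S$ equals
\[
\lambda^2(BB^T+\lambda^2I)^{-1}S(B^TB+\lambda^2I)^{-1}-\Psi_\lambda(B)S^T\Psi_\lambda(B).
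\]
Also $\|\Psi_\lambda(M)\|_F^2\le k_M(\lambda)/\lambda^2$ for every $M$. The trace of the form $Q$ is therefore
\begin{equation}\label{trQ}
\tr Q=\frac{k_B(k_B+d)}{\lambda^2}-\|\Psi_\lambda(B)\|_F^2\ge\frac{k_B(k_B+d-1)}{\lambda^2}.
\end{equation}

\noindent\textbf{Step 3: Probabilistic estimates.}
\begin{lemma}\label{lem:prob}
Let $t\ge1$ and $\rho=C_1(\omega+t)$, where $C_1\ge1$ is a suitable constant. For a fixed admissible $\lambda$, with probability at least $1-10e^{-t^2}$, every $u\in\cT\cap\B_2^n$ satisfies:
\begin{enumerate}
\item[(i)] $|\ip{\Psi_\lambda(B)}{\cA u}|\le\rho\|\Psi_\lambda(B)\|_F$;
\item[(ii)] $\cA u=S_0+\Delta$, where $\|D_1S_0D_2\|\le C\sqrt\beta$ and $\|\Delta\|_F\le\rho$;
\item[(iii)] $\|D_1(\cA u)D_2\|_F\le C\sqrt{\alpha\beta}+\rho$;
\item[(iv)] $|Q(\cA u)-\|u\|_2^2\tr Q|\le C(\rho\sqrt{\alpha\beta}+\rho^2)/\lambda^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
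By homogeneity we may assume $\|u\|_2=1$. Part (i) is Fact \ref{f:chevet} for a two-point set $\cW$.

For (ii), consider the norm $\|S\|_\sharp=\|D_1SD_2\|$. Fact \ref{f:gor} and \eqref{weights} give $\E\|G\|_\sharp\le C\sqrt\beta$. Let $\cW$ be the intersection of the Frobenius unit ball with the ball of radius $(\omega+t)/\sqrt\beta$ in the norm dual to $\|\cdot\|_\sharp$. Then $\omega(\cW)\le C(\omega+t)$. By convex duality and Fact \ref{f:chevet},
\[
\min_{S_0+\Delta=\cA u}\Big\{\|\Delta\|_F+\frac{\omega+t}{\sqrt\beta}\|S_0\|_\sharp\Big\}=\sup_{W\in\cW}\ip{\cA u}{W}\le C(\omega+t).
\]

For (iii), apply Fact \ref{f:dev} to the map $\cD:S\mapsto D_1SD_2$. It satisfies $\|\cD\|\le1$ and $\|\cD\|_F^2\le C\alpha\beta$.

For (iv), \eqref{Qbound} gives $0\preceq\lambda^2Q+4\cD^2\preceq8\cD^2$. Apply Fact \ref{f:dev} also to $(\lambda^2Q+4\cD^2)^{1/2}$. Squaring the two deviation bounds and subtracting proves the claim.
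\end{proof}

\noindent\textbf{Step 4: Resolvent expansion.}
Work on the event of Lemma \ref{lem:prob}, and assume that
\begin{equation}\label{small}
\rho+\|E\|_F\le\xi\sqrt J,\qquad N\ge\xi^{-2}.
\end{equation}
Let $S=\cA u=S_0+\Delta$, $M=B+S+E$, and $\Omega=\alpha\beta/\lambda^2$. We prove the two estimates
\begin{align}
|k_M(\lambda)-k_B(\lambda)|&\le C\xi\alpha,\label{est1}\\
\ip{\Psi_\lambda(M)}{S}&\ge\|u\|_2^2\,\frac{k_B(k_B+d)}{\lambda^2}-C\xi\Omega.\label{est2}
\end{align}

For small $\xi$, admissibility gives $J\le\alpha\beta$ and $\Omega\le\alpha$. Put $X=DH(S_0)D$, $F=H(\Delta+E)$, and $F'=H(\Delta)$. By (ii), (iii), and \eqref{small},
\[
\|X\|\le C\xi\le\tfrac14,\qquad\|X\|_F\le C\sqrt\Omega,\qquad\|F\|_F,\ \|F'\|_F\le2\xi\sqrt\Omega .
\]
Consequently $R_0:=R(B+S_0)=DU_0D$, where
\[
U_0=(I+UX)^{-1}U=U-UXU_0,\qquad\|U_0\|\le4.
\]
The matrix $F$ need not be small in operator norm. We handle it with the exact identity
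\begin{equation}\label{resolv}
R(M)=R_0-R_0FR_0+R_0FR(M)FR_0 .
\end{equation}

Insert \eqref{resolv} in the first formula of \eqref{traces}. This gives
\[
|k_M-k_B|\le8\|X\|\sum_iw_i+16\|F\|_F\Big(\sum_iw_i^2\Big)^{1/2}+\|F\|_F^2\le C\xi\alpha,
\]
which is \eqref{est1}.

For \eqref{est2}, split $H(S)=H(S_0)+F'$. By \eqref{resolv},
\begin{align*}
\tr[R(M)H(S_0)]&=\tr[U_0X]+O\big(\|F\|_F\|X\|_F+\|F\|_F^2\|X\|\big)\\
&=\tr[UX]-\tr[(UX)^2]+O\big(\|X\|\|X\|_F^2+\xi\Omega\big)\\
&=\tr[R(B)H(S_0)]+2Q(S)+O(\xi\Omega).
\end{align*}
The last line uses \eqref{Qbound} and $\|DH(S)D-X\|_F\le\|F'\|_F$. Moreover,
\[
\|R(M)-R(B)\|_F\le\|F\|_F+8\|X\|_F\le C\sqrt\Omega,
\]
so $\tr[R(M)F']=\tr[R(B)F']+O(\xi\Omega)$. Adding the two parts, we obtain
\[
\ip{\Psi_\lambda(M)}{S}=\ip{\Psi_\lambda(B)}{S}+Q(S)+O(\xi\Omega).
\]

By (i), \eqref{env}, and \eqref{small}, the first term is $O(\xi\sqrt{J\alpha}/\lambda)=O(\xi\Omega)$. By (iv), $Q(S)=\|u\|_2^2\tr Q+O(\xi\Omega)$. Finally, admissibility and \eqref{Jstar} give $\beta^2\ge\alpha\beta\ge N/128$. Hence $k_B/\lambda^2\le128\Omega/\beta\le C\xi\Omega$, and \eqref{trQ} yields \eqref{est2}.

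\noindent\textbf{Step 5: Selection of $\lambda$.}
Fix $\xi$ small enough for the preceding steps, and so that $C\xi\le2^{-19}$ in \eqref{est1} and \eqref{est2}.

\begin{lemma}\label{lem:select}
Fix $J\ge J_*$ and $t\ge1$. With probability at least $1-10|\cL|e^{-t^2}$, the following hold for all $M=B+\cA u+E$ such that $u\in\cT$, $1/2\le\|u\|_2\le1$, and \eqref{small} is satisfied.
\begin{enumerate}
\item[(a)] $k_M(\lambda)\le129\,\alpha(\lambda)$ for every admissible $\lambda\in\cL$.
\item[(b)] If $J_M(\hat\lambda)\ge J/128$, then $\ip{\Theta_1(M)}{\cA u}\ge2^{-23}\sqrt J\,\|\Theta_1(M)\|_F>0$.
\item[(c)] If $J=J_*$, then $J_M(\hat\lambda)\ge J/128$.
\end{enumerate}
\end{lemma}
\begin{proof}
Intersect the events of Lemma \ref{lem:prob} over the admissible $\lambda\in\cL$. Part (a) follows from \eqref{env} and \eqref{est1}.

For (b), evaluate all functions at $\hat\lambda$. We first check that $\hat\lambda$ is admissible. If $\alpha\le k_M$, the constraint in \eqref{select} gives $\beta\le\xi^2\hat\lambda^2$. If $\alpha>k_M$, the same constraint gives
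\[
J/128\le J_M\le\xi^2k_M(k_M+d)\le\xi^2\alpha\beta.
\]
Thus $\hat\lambda$ is admissible in both cases.

Next, $J_M\ge J/128$ forces $k_M\ge\alpha/128$. By \eqref{est1}, $k_B\ge\alpha/256$, and so $k_B+d\ge\beta/256$. Now \eqref{est2} gives $\ip{\Theta_1(M)}{\cA u}\ge2^{-19}\Omega>0$. By (a), $\|\Theta_1(M)\|_F\le16\sqrt\alpha/\hat\lambda=16\Omega/\sqrt J$. This proves (b).

For (c), take $\lambda\in\cL\cap[2\lambda_*,4\lambda_*)$. We have $\alpha(\lambda_*)=k_B(\lambda_*)$ and $\beta(\lambda_*)\le\xi^2\lambda_*^2$. By \eqref{growth}, $\beta(\lambda)\le\xi^2\lambda^2/2$ and $\alpha(\lambda)\le16\alpha(\lambda_*)$. In particular, $\lambda$ is admissible. Since $\alpha(\lambda_*)\le k_B(\lambda)\le\alpha(\lambda)$, estimate \eqref{est1} yields
\[
\alpha(\lambda_*)/2\le k_M(\lambda)\le2\alpha(\lambda).
\]
The upper bound makes $\lambda$ feasible in \eqref{select}. The lower bound gives $J_M(\lambda)\ge J_*/(8\cdot16)$.
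\end{proof}

To finish the proof of Theorem \ref{thm:d1}, take $J=J_*$ and $t=\xi^2\sqrt N/(4C_1)$. If $N\ge C(\omega^2+1)$ with $C$ large, then $t\ge\max\{1,\omega\}$, so $\rho\le\xi^2\sqrt N/2$. By \eqref{Jstar}, condition \eqref{small} then holds whenever $\|E\|_F\le\xi^2\sqrt N/2$, and also $2^{-23}\sqrt{J_*}\ge1$. Parts (b) and (c) give the descent property, and $|\cL|\le C\log(2q)$ gives the probability. \qed

\section{Proof of Theorem \ref{thm:d2}}\label{app:B}
We keep the coordinates and notation of Appendix \ref{app:A}. Since $\cA$ is Gaussian, $\xi$ and $C_1$ are absolute constants. We shall choose $\theta$ in terms of $\epsilon$, and then take $\ell/k$ large in terms of $\theta$. This also makes $N$ large.

\noindent\textbf{Step 1: Reduction to few small singular values.}
Set $C_2=(2C_1+1)^2/\xi^2$. Apply Lemma \ref{lem:select} with $J=\max\{J_*,C_2N\}$ and $t=\theta\sqrt N$. Condition \eqref{small} holds because $\omega$, $t$, and $\|E\|_F$ are at most $\sqrt N$.

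If $J_*\ge C_2N$, then (c) shows that \eqref{shrink} selects $\Theta_1$, and (b) gives the descent property. We may therefore assume that $J=C_2N$. Part (b) again applies whenever $\Theta_1$ is selected, so it remains to prove the descent property for $\Theta_0$.

Take $\lambda_1\in\cL\cap[2\sqrt\ell/\xi,4\sqrt\ell/\xi)$. Since $d\ge\ell/2$,
\[
\alpha(\lambda_1)\le J\lambda_1^2/d^2\le Ck,\qquad\beta(\lambda_1)\le2\ell .
\]
So $\lambda_1$ is admissible. Let $\mathcal I=\{i:y_i\le1/\theta\}$ be the index set in \eqref{shrink}. Each $i\in\mathcal I$ contributes at least $\theta^2/2$ to $k_M(\lambda_1)$. By (a), there is an absolute constant $C_3$ with
\begin{equation}\label{Ibound}
|\mathcal I|\le C_3k/\theta^2 .
\end{equation}
Using the weights at $\lambda_1\ge\sqrt\ell$, the Cauchy--Schwarz inequality and \eqref{weights} also give
\begin{equation}\label{l1sum}
\sum_{i\le p}(1+s_i^2/\ell)^{-1/2}\le\sum_{i\le p}\sqrt{w_iw_i'}\le C\sqrt{k\ell}.
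\end{equation}

\noindent\textbf{Step 2: A deterministic inequality.}
In this step, all $p\times q$ data matrices are divided by $\sqrt\ell$. In particular, $M=\sum_iy_ia_ib_i^T$, and $s_i$ now denotes a singular value of the rescaled $B$. We use the symmetric weights
\[
\tau_i=(1+s_i^2)^{1/2},\qquad D_1=\diag(\tau_i^{-1/2}),\qquad D_2=\diag(D_1,I_d).
\]
For a matrix $G$, write $G=G_1+G_2$, where $G_1$ keeps the first $r$ columns and $G_2$ keeps the last $\ell$ columns.

\begin{lemma}\label{lem:det}
Suppose that
\begin{equation}\label{typ}
\|D_1G_1D_2\|\le\theta^6,\qquad\|D_1(G_2G_2^T-I)D_1\|\le\theta^6 .
\end{equation}
Let $M=B+G+\Delta$, where $\|\Delta\|_F\le\sqrt k$, and assume \eqref{Ibound}. Then $\Theta=\sum_{i\in\mathcal I}t_i^{-1}a_ib_i^T$ satisfies
\begin{equation}\label{key}
2\ip{\Theta}{G+\Delta}+\|\Delta\|_F^2\ge(1-C\theta)k .
\end{equation}
\end{lemma}
\begin{proof}
We first localize the singular vectors. Since $\tau_i\le1+s_i^2/\tau_i$, all vectors $a\in\R^p$ and $b\in\R^q$ satisfy
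\[
\|D_1^{-1}a\|_2\le\|a\|_2+\|D_2B^Ta\|_2,\qquad\|D_2^{-1}b\|_2\le\|b\|_2+\|D_1Bb\|_2 .
\]
By \eqref{typ}, we have $\|D_2G_1^Ta\|_2\le\frac12\|D_1^{-1}a\|_2$, $\|D_1G_1b\|_2\le\frac12\|D_2^{-1}b\|_2$, and $\|D_1G_2\|\le2$. Hence
\begin{equation}\label{loc}
\|D_1^{-1}a\|_2\le2\|a\|_2+2\|(B+G_1)^Ta\|_2,\qquad\|D_2^{-1}b\|_2\le6\|b\|_2+2\|(B+G)b\|_2 .
\end{equation}
The matrices $B+G_1$ and $G_2$ occupy disjoint columns, so $\|(B+G_1)^Ta\|_2\le\|(B+G)^Ta\|_2$. Using $B+G=M-\Delta$ and $y_i\le1/\theta$ for $i\in\mathcal I$, we obtain
\begin{equation}\label{locsum}
\sum_{i\in\mathcal I}\big(\|D_1^{-1}a_i\|_2^2+\|D_2^{-1}b_i\|_2^2\big)\le C\big(|\mathcal I|/\theta^2+\|\Delta\|_F^2\big)\le Ck/\theta^4 .
\end{equation}

Next we complete a square. Define
\[
W=\sum_{i\in\mathcal I}t_i^{-2}a_ia_i^T,\qquad T=M+\Theta,\qquad\Xi=\Delta+\Theta,\qquad\Gamma=(W-W^2)^{1/2}G_2 .
\]
The singular values of $T$ are $t_i$ for $i\in\mathcal I$, and $y_i>1$ otherwise. Thus $\Theta=WT$ and $\|\Theta\|_F^2=\tr W$. Since $T=(B+G_1)+G_2+\Xi$, disjointness of the columns gives $\ip\Theta{G_2}=\ip{G_2+\Xi}{WG_2}$. The left side of \eqref{key} therefore equals
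\begin{equation}\label{square}
\|\Xi+WG_2\|_F^2+\|\Gamma\|_F^2+\tr[W(G_2G_2^T-I)]+2\ip{\Theta}{G_1}.
\end{equation}
By \eqref{typ} and \eqref{locsum}, the last two terms are $O(\theta^2k)$.

We now use the rank of $B$. The matrix $B+G_1$ has at most $r$ nonzero columns. So there is $P\in\R^{k\times p}$ with orthonormal rows and $P(B+G_1)=0$. Put
\[
\Lambda=P\sum_{i\in\mathcal I}\sqrt{t_i^2-1}\,a_ia_i^T,\qquad P'=P\sum_{i\notin\mathcal I}a_ia_i^T .
\]
Because $\sqrt{t^2-1}\,\sqrt{t^{-2}-t^{-4}}=1-t^{-2}$,
\begin{equation}\label{rows}
P(\Xi+WG_2)=PT-P(I-W)G_2=(PT-\Lambda\Gamma)-P'G_2 .
\end{equation}
The matrix $(I+\Lambda\Lambda^T)^{-1/2}[I,\ \Lambda]$ has orthonormal rows, and $PTT^TP^T\succeq I+\Lambda\Lambda^T$. Applying this matrix to the two blocks $PT-\Lambda\Gamma$ and $\Gamma$, stacked vertically, gives
\begin{equation}\label{ridge}
\|PT-\Lambda\Gamma\|_F^2+\|\Gamma\|_F^2\ge\|(I+\Lambda\Lambda^T)^{-1/2}PT\|_F^2\ge k .
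\end{equation}

It remains to bound $P'G_2$. By \eqref{loc}, $\|PD_1^{-1}\|_F\le2\sqrt k$. Then \eqref{typ} gives $\|PG_2\|_F\le2\sqrt k$. Since $y_i>1/\theta$ outside $\mathcal I$,
\[
\|P'\|_F\le\theta\|PM\|_F=\theta\|PG_2+P\Delta\|_F\le3\theta\sqrt k .
\]
Writing $P'=P-P\sum_{i\in\mathcal I}a_ia_i^T$ and using \eqref{locsum}, we also get $\|P'D_1^{-1}\|_F\le C\sqrt k/\theta^2$. Hence, by \eqref{typ},
\[
\|P'G_2\|_F^2\le\|P'\|_F^2+\theta^6\|P'D_1^{-1}\|_F^2\le C\theta^2k .
\]
By \eqref{rows}, \eqref{ridge}, and the triangle inequality, the first two terms of \eqref{square} sum to at least $(1-C\theta)k$. This proves \eqref{key}.
\end{proof}

\noindent\textbf{Step 3: Uniformity over the tangent cone.}
Let $G$ have independent $\mathcal N(0,1/\ell)$ entries. By \eqref{l1sum}, $\|D_1\|_F^2\le C\sqrt{k\ell}$. Only the first $r$ diagonal entries of $D_2$ act on $G_1$, so Fact \ref{f:gor} gives
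\[
\E\|D_1G_1D_2\|\le2\|D_1\|_F/\sqrt\ell\le C(k/\ell)^{1/4}.
\]
Next apply Fact \ref{f:dev} to the $\ell$ nonzero rows of $\sqrt\ell\,G_2^T$, with $F=I$, $\cU=D_1\S^{p-1}$, and $t=2$. It shows that $\|D_1(G_2G_2^T-I)D_1\|\le C(k/\ell)^{1/4}$ with probability at least $0.9$.

For $\ell/k$ large, both norms are thus at most $\theta^6/2$ with probability at least $1/2$. On this event, $\nu G$ satisfies \eqref{typ} for every $\nu\in[1-\theta^6/4,1]$.

Return to the original scale. Let $\cB$ be the set of matrices $S$ with the following property: for some such $\nu$, some $E$ with $\|E\|_F\le\theta^2\sqrt N$, and some singular value decomposition of $M=B+\nu S+E$, the bound \eqref{Ibound} holds and
\[
\ip{\Theta_0(M)}{\nu S}<\theta k\sqrt\ell .
\]
This set is deterministic. We claim that, on the event above,
\begin{equation}\label{distB}
\dist(\sqrt\ell\,G,\cB)\ge(1-C_4\theta)\sqrt N
\end{equation}
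for a large absolute constant $C_4$.

Suppose that some $S\in\cB$ is closer. Then $\Delta=\nu(S/\sqrt\ell-G)+E/\sqrt\ell$ satisfies $\|\Delta\|_F\le(1-C_4\theta+\theta^2)\sqrt k\le\sqrt k$. Moreover, $\|\Theta_0(M)\|_F\le\sqrt{C_3k}/\theta$ by \eqref{Ibound}. Lemma \ref{lem:det}, applied to $\nu G$, gives
\[
\frac{2\ip{\Theta_0(M)}{\nu S}}{\sqrt\ell}\ge(1-C\theta)k-\|\Delta\|_F^2-2\sqrt{C_3}\,\theta k\ge\big(C_4-C-1-2\sqrt{C_3}\big)\theta k .
\]
For large $C_4$ this contradicts $S\in\cB$, which proves \eqref{distB}.

Choose $\theta$ so that $1-(C_4+2)\theta\ge(1+\epsilon)^{-1/2}$. The right side of \eqref{distB} is then at least $\omega+2\theta\sqrt N$. By Lemma \ref{lem:escape}, with probability at least $1-4e^{-\theta^2N/2}$, no unit vector of $\cT$ is mapped into $\cB$ by $\cA$.

Intersect this event with that of Step 1, on which \eqref{Ibound} holds. For $u\in\cT$ with $1-\theta^6/4\le\|u\|_2\le1$, take $\nu=\|u\|_2$ and $S=\cA u/\nu$. Since $S\notin\cB$, every $E$ with $\|E\|_F\le\theta^2\sqrt N$ gives
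\[
\ip{\Theta_0(M)}{\cA u}\ge\theta k\sqrt\ell\ge\theta^2\sqrt{N/C_3}\;\|\Theta_0(M)\|_F .
\]
The left side is positive, so $\Theta_0(M)\ne0$. For $N\ge C_3/\theta^4$ this is the descent property, and Theorem \ref{thm:d2} follows. \qed

\end{document}
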